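\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{natbib}

\newcommand{\T}{^\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Capa}{cap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A computational threshold for generalized permutation tests}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The generalized permutation test of Roach and Valdar weights each of the $n!$ rearrangements of the data by its null likelihood. For Gaussian null models, it is shown that the worst-case cost of the test is governed by two numbers: the spread $w$ of the eigenvalues of the precision matrix on contrasts, and the largest variance $v$ obtainable by truncating and exponentially tilting the empirical distribution of the data. If $wv\le1-\varepsilon$, the Metropolis chain that exchanges two observations at a time has relaxation time $n^{O(\varepsilon^{-1}\log n)}$ for every data vector and every null mean. For fixed $\varepsilon$, in units where $v=1$, the relaxation time is polynomial in each of three cases: the data have bounded range; the data are symmetric about a constant null mean; or the precision matrix has bounded absolute row sums and the null mean is uniformly within $O(\sqrt{\log n})$ of the data mean. The chain yields an exact test with power arbitrarily close to that of the most powerful generalized permutation test. Conversely, take any efficiently computable sequence of data vectors whose empirical distributions converge together with their second moments. If $w$ may exceed the value of $1/v$ for the limit by a fixed amount, it is NP-hard to distinguish $p$-values near zero from $p$-values near one. The critical value of $w$ is $1$ for normal scores, $12$ for scaled ranks, and $4$ for a binary trait of any fixed prevalence.
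\end{abstract}

\maketitle

\section{Introduction and Preliminaries}
\subsection{Introduction}

A permutation test compares the observed data with rearrangements of the same values. When the null model is exchangeable, all rearrangements are equally likely and the comparison is easily made by simulation. Observations on relatives, or on neighboring times and places, are not exchangeable, and uniform rearrangement can then give the wrong level; see \cite{Abney} for the genetic case.

\cite{RV} remove the need for exchangeability by weighting each rearrangement by its null density $g_0$. They show that the resulting tests are exact, identify the most powerful one, and apply it to linear mixed models. The remaining obstacle is computation, to which the second half of their paper is devoted. One of their Monte Carlo schemes draws permutations uniformly, and its error bounds depend on the spread of the weights, which can be exponential in $n$. The other draws permutations in proportion to their weights, and they point out that constructing this distribution takes $n!$ evaluations of $g_0$. The same weights occur in conformal prediction for dependent data \citep{Prinster}. Markov chain simulation can be made valid without any knowledge of the mixing time \citep{BC}, but validity says nothing about power.

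When $g_0$ is a product, as in the conditional permutation test of \cite{Berrett}, the normalizing constant is a permanent. A correlated Gaussian null gives a quadratic assignment problem instead, and the closest results concern binary variables. For the Ising model, Glauber dynamics mixes rapidly when the spectrum of the interaction matrix has width less than one \citep{BB,EKZ}, and sampling is NP-hard at any greater width \citep{Kunisky,GKK}. Rearranging a vector of signs gives the Ising model at fixed magnetization. For that model \cite{BBD} prove rapid mixing at widths below $1/2$. Continuous data are further from these results, because rearrangement conserves the entire empirical distribution.

The present paper locates the boundary between tractable and intractable Gaussian nulls. Let $w$ be the width of the spectrum of the precision matrix on contrasts. Let $D$ be the range of the data, and $v$ the largest variance of a truncated exponential tilt of their empirical distribution. Theorem \ref{thm:mix} states that if $wv\le1-\varepsilon$, the Metropolis chain on transpositions has relaxation time at most
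$$ n^{CD^2/(\varepsilon v)},\qquad\text{where always}\quad D^2/v\le8\log n. $$
No other assumption is made on the data or the null model. In particular the data need not resemble a sample from $g_0$. This matters because the reason for permuting, instead of simulating from $g_0$, is that the observed values may not look Gaussian. A second bound in the same theorem is polynomial for data of unbounded range, under conditions on the null model that are listed in Corollary \ref{cor:poly}. Theorem \ref{thm:hard} is the converse. For efficiently computable data with a limiting distribution $\rho$ and convergent second moments, the $p$-value is NP-hard to approximate once $w$ may exceed $1/v(\rho)$ by a fixed amount. For vectors of signs the threshold is $w=1$. This doubles the range covered by \cite{BBD}, although with a polynomial bound in place of their nearly linear one.

The second section treats permutations whose log weight is linear in the data. Its main result bounds their exponential moments, uniformly over the linear weights, with a variance constant arbitrarily close to $v$ and a prefactor that is at most quasi-polynomial in $n$. The third section passes to Gaussian nulls by the Gaussian decomposition of \cite{BB}, and derives an exact test of nearly optimal power. The fourth section proves hardness. The last evaluates the threshold for common kinds of data and for linear mixed models.

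\subsection{Preliminaries}

Fix a non-constant vector $x\in\mathbb{R}^n$ with mean $\bar x$ and empirical distribution $\rho_x$. For $\pi\in\mathfrak{S}_n$ write $Y=\pi x=(x_{\pi(1)},\ldots,x_{\pi(n)})$. Let $\osc z=\max z_i-\min z_i$ and $D=\osc x$. The Euclidean norm is $|\cdot|$, and $\|Q\|_\infty$ is the largest absolute row sum of a matrix. Outside Section \ref{sec:hard}, $C$ denotes an absolute constant that may change from line to line.

Let $g_0$ be the normal density with mean $m$ and positive definite precision matrix $Q$, and put
$$ \mu(\pi)=\frac{g_0(\pi x)}{\sum_{\sigma\in\mathfrak{S}_n}g_0(\sigma x)}. $$
A test $\varphi$ is a {\em generalized permutation test} of level $\alpha$ if $\sum_\pi\mu(\pi)\varphi(\pi x)=\alpha$ for almost all $x$. Such a test is exact under $g_0$, and also under any density that is $g_0$ times a symmetric function. Against an alternative $g_1$, the most powerful one rejects the rearrangements with the largest values of $g_1/g_0$ \citep{RV}.

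\begin{definition}
The {\em spectral width} $w(Q)$ is the difference between the largest and smallest values of $u\T Qu$ over unit vectors $u\perp\one$. The {\em tilted variance} of a distribution $\rho$ on $\mathbb{R}$ is
$$ v(\rho)=\sup_{I,\,t}\Var(\rho_{I,t}),\qquad \rho_{I,t}(dz)\propto e^{tz}1_I(z)\,\rho(dz), $$
where $t\in\mathbb{R}$ and $I$ is a compact interval with $\rho(I)>0$. Write $w=w(Q)$ and $v=v(\rho_x)$.
\end{definition}

Let $P$ be the projection on $\one^\perp$ and $\lambda$ the largest value of $u\T Qu$ above. Since $\langle\one,Y\rangle$ and $|Y|$ do not depend on $\pi$,
\begin{equation}\label{eq:J}
\mu(\pi)\propto\exp\left(\tfrac12Y\T JY+\langle h,Y\rangle\right),\quad J=P(\lambda I-Q)P,\quad h=PQ(m-\bar x\one).
\end{equation}
The eigenvalues of $J$ lie in $[0,w]$.

The {\em transposition chain} stays put with probability $1/2$. Otherwise it proposes to exchange a uniformly chosen pair of coordinates, and accepts by the Metropolis rule for $\mu$. Its Dirichlet form is
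$$ \mathcal{E}_\mu(f)=\frac1{n(n-1)}\sum_{\{\pi,\sigma\}}\min\{\mu(\pi),\mu(\sigma)\}\,(f(\pi)-f(\sigma))^2, $$
summed over pairs that differ by a transposition. The {\em relaxation time} $\tau$ is the least constant with $\Var_\mu f\le\tau\mathcal{E}_\mu(f)$ for all $f$. After $t$ steps from any state, the total variation distance from $\mu$ is at most $e^{-t/\tau}/\mu_{\min}$ \citep[Chapter 12]{LP}.

Call a nonnegative function on the distinct values of $x$ {\em log-concave} if its support consists of consecutive values and its logarithm is concave there. The proof of a) below is an extreme point argument in the manner of \cite{FG}.

\begin{lemma}\label{lem:v}
\begin{itemize}
\item[a)] If $f$ is log-concave and $f\rho_x$ is a probability distribution, its variance is at most $v$.
\item[b)] $4v\le D^2\le8v\log n$.
\end{itemize}
\end{lemma}
\begin{proof}
The functions in a) form a compact set. Among those that maximize the variance, choose one that maximizes $\int f^2d\rho_x$. Suppose that $\log f$ has a strict corner at an interior point $z_0$ of its support. Choose a non-zero combination $\phi$ of $1$, $z$ and $(z-z_0)_+$ with $\int\phi f\,d\rho_x=\int z\phi f\,d\rho_x=0$. For small $t>0$ both functions $f(1\pm t\phi)$ are log-concave and have the same mass and mean as $f$. Their variances average to that of $f$, so both are maximizers. This contradicts the strict convexity of $\int f^2d\rho_x$. Hence $\log f$ is affine on its support, which proves a).

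The first inequality in b) holds because all tilts are supported in an interval of length $D$. For the second, the cumulant function of $\rho_x$ has second derivative at most $v$. Thus $n^{-1}e^{t(x_k-\bar x)}\le e^{vt^2/2}$ for all $t$, and $|x_k-\bar x|^2\le2v\log n$.
\end{proof}

Three groups of known results will be used.

(F1) A positive $n\times n$ matrix factors as $K_{ik}=r_iA_{ik}c_k$ with $r,c>0$ and $A$ doubly stochastic \citep{Sinkhorn}. Its capacity
$$ \Capa K=\inf_{t>0}\ \prod_k\Big(\sum_it_iK_{ik}\Big)\Big/\prod_it_i $$
equals $\prod r_i\prod c_k$, and so equals $\Capa K\T$. The van der Waerden inequality states that $\per K\ge(n!/n^n)\Capa K$.

(F2) A homogeneous polynomial with nonnegative coefficients is {\em stable} if it does not vanish when all variables have positive real part. Differentiation in a nonnegative direction and nonnegative linear substitution preserve stability, unless the result is zero. A stable polynomial is log-concave on the positive orthant \citep{Garding}. If $G$ is stable of degree $N$ in $N$ variables, the coefficient of $t_1\cdots t_N$ is at least $(N!/N^N)\inf_{t>0}G(t)/\prod t_i$ \citep{Gurvits}.

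(F3) Let $\nu$ have a density $e^{-V}$ on a convex set, with $V-\varepsilon|\cdot|^2/2$ convex. Then $\Var_\nu f\le\varepsilon^{-1}\Ex|\nabla f|^2$ and $\mathrm{Ent}_\nu f^2\le2\varepsilon^{-1}\Ex|\nabla f|^2$. A centered $1$-Lipschitz function satisfies $\Ex e^{tf}\le e^{t^2/2\varepsilon}$. Changing $V$ by a function of oscillation $L$ multiplies the Poincar\'e constant by at most $e^L$. See \cite{BGL}.

\section{Permutation Distributions with Linear Weights}

For $\xi\in\mathbb{R}^n$ define
$$ K(\xi)_{ik}=e^{\xi_ix_k},\qquad Z(\xi)=\per K(\xi),\qquad\mu_\xi(\pi)=e^{\langle\xi,\pi x\rangle}/Z(\xi). $$
Throughout this section, rows $i$ and columns $k$ are labeled so that $\xi$ and $x$ are nondecreasing. A permutation is a perfect matching of rows to columns. Edges $(i,l)$ and $(j,k)$ are {\em crossed} if $i\le j$ and $l\ge k$. {\em Uncrossing} replaces them by $(i,k)$ and $(j,l)$, and does not decrease the product of their weights.

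\subsection{Relaxation Time}

The first lemma is a weighted version of the mountain climbing argument of \cite{DJM} for monotone graphs. It is included for completeness.

\begin{lemma}\label{lem:paths}
For every $\xi$ and $f$, $\Var_{\mu_\xi}f\le n^C\mathcal{E}_{\mu_\xi}(f)$.
\end{lemma}
\begin{proof}
A path from $\pi$ to $\sigma$ is constructed by switching the alternating cycles of their symmetric difference in order of least row. Draw the current cycle as a closed curve in the plane. The edge $(i,k)$ is a point, and each vertex is the segment joining its two edges. Give the point $(s,t)$ the height $(n+1)s+t$. Distinct edges then have distinct heights, and the lowest and highest edges divide the curve into two halves.

Consider pairs $(p,p')$ of vertices, one from each half, whose ranges of height overlap in an interval of positive length. At an endpoint of this interval, other than the lowest or highest height of the cycle, exactly one of the two segments ends. Passing to the next segment there gives exactly one other such pair. Hence there is a sequence of at most $4n^2$ such pairs leading from the lowest edge to the highest, in which each step moves $p$ or $p'$ across one edge.

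A pair $(p,p')$ cuts the cycle into two paths. Let $M$ agree with $\sigma$ on earlier cycles and on the path containing the lowest edge, and with $\pi$ elsewhere. Let $M'=\pi+\sigma-M$, as a multiset of edges. Every vertex has degree one in both, except that each of $p,p'$ has both of its edges in $M$ or both in $M'$.

Choose interior points of equal height on the two segments. One of them has the smaller or equal row coordinate and the larger or equal column coordinate. Slide it to the end of its segment with smaller row or larger column, and slide the other point the opposite way. This gives distinct crossed edges $e=\{p,q\}$ and $e'=\{p',q'\}$. There are two cases.
\begin{itemize}
\item If $p,p'$ are both rows or both columns, counting degrees shows that one of $M,M'$ contains $e$ and the other contains $e'$. Replace $e$ by $\{p',q\}$ and $e'$ by $\{p,q'\}$.
\item Otherwise $e,e'$ lie in the same one of $M,M'$. Replace them there by $\{q,q'\}$, and add $\{p,p'\}$ to the other.
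\end{itemize}
In both cases $M,M'$ become perfect matchings $\omega,\omega'$, and their union has been changed by one uncrossing. Therefore
\begin{equation}\label{eq:encode}
\mu_\xi(\pi)\mu_\xi(\sigma)\le\mu_\xi(\omega)\mu_\xi(\omega').
\end{equation}
Call $\omega$ an anchor. The matchings reached before and after each cycle are also anchors, with $\omega'=\pi+\sigma-\omega$. Given $(\omega,\omega')$ there are at most $n^C$ possibilities for $(M,M',p,p')$, and these determine $(\pi,\sigma)$.

Consecutive anchors differ in at most seven edges, hence in at most three rows. Join them by sorting those rows from either end, using uncrossing transpositions. After loops are erased, the whole path has length at most $Cn^2$. Each of its transitions $\{\varrho,\varrho'\}$ is within three rows of an anchor $\omega$ with $\mu_\xi(\omega)\le\min\{\mu_\xi(\varrho),\mu_\xi(\varrho')\}$. Sum \eqref{eq:encode} over all $\omega'$ and over the at most $Cn^3$ possible $\omega$. This shows that the pairs $(\pi,\sigma)$ using a given transition have total mass at most $n^C\min\{\mu_\xi(\varrho),\mu_\xi(\varrho')\}$. The Cauchy--Schwarz inequality along each path completes the proof.
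\end{proof}

\subsection{Approximation by Matrix Scaling}

The next lemma compares the permanent with the capacity. Related approximations are due to \cite{McCullagh} and \cite{ACSS}. The first step of the proof is that of \cite{HNW}, and \cite{LH} obtain bounds of the same form for positive semidefinite overlap matrices. Here the matrix is not symmetric, and its singular values are controlled through its minors.

\begin{lemma}\label{lem:cap}
For any $n\ge1$ and any $\xi,x\in\mathbb{R}^n$, with $\Delta=\osc\xi\cdot\osc x$,
$$ 0\le R(\xi):=\log\frac{n^n\per K(\xi)}{n!\,\Capa K(\xi)}\le C(1+\Delta). $$
\end{lemma}
\begin{proof}
The lower bound is (F1). Let $A=U\Sigma V\T$ be a singular value decomposition of the doubly stochastic scaling, with singular values $1=\sigma_1\ge\sigma_2\ge\cdots$. Let $\zeta$ be a standard complex normal vector. By Wick's formula and the inequality of arithmetic and geometric means,
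$$ \per A=\Ex\prod_i(U\Sigma^{1/2}\zeta)_i\,\overline{(V\Sigma^{1/2}\zeta)_i}\le\frac{\Ex\big(\sum\sigma_j|\zeta_j|^2\big)^n}{n^n}=\frac{n!}{n^n}\sum_{k_1+\cdots+k_n=n}\ \prod_j\sigma_j^{k_j}. $$
Therefore $R\le-\sum_{j\ge2}\log(1-\sigma_j)$. Three estimates bound this sum.

First let $j\ge2$, put $\vartheta=e^{-\Delta/(j-1)^2}$, and consider any $j\times j$ submatrix of $A$. Every permutation other than the identity has a transposition that does not decrease its weight. By Cauchy--Schwarz, at some position the product of the consecutive gaps in $\xi$ and $x$ is at most $\Delta/(j-1)^2$. So the identity has a transposition that multiplies its weight by at least $\vartheta$. The total weights of the even and odd permutations are thus within a factor $\binom j2/\vartheta$ of each other, and $|\det|\le(1-\vartheta/j^2)\per$. The matrix of $j\times j$ permanents of $A$ has row and column sums at most one. The matrix of minors therefore has norm $\sigma_1\cdots\sigma_j\le1-\vartheta/j^2$, and
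\begin{equation}\label{eq:sv}
-\log(1-\sigma_j)\le\Delta/(j-1)^2+3\log j.
\end{equation}

Second, the rows of $A$ belong to the exponential family $p_t(k)\propto e^{tx_k}/c_k$. Let $a(t)$ be the mean of $x_k$ under $p_t$. Then $\sum_k|\partial_tp_t(k)|\le\sqrt{a'(t)}$, so
$$ \sum_j\sigma_j^2\le\sum_k\max_iA_{ik}\le1+\int_{\xi_1}^{\xi_n}\sqrt{a'(t)}\,dt\le1+\sqrt\Delta. $$
Hence at most $4(1+\sqrt\Delta)$ singular values exceed $1/2$. By \eqref{eq:sv} they contribute at most $C(1+\Delta)$.

Third, divide the columns into at most $1+\Delta$ groups, in each of which the range of $x$ times $\osc\xi$ is at most one. The block of $A$ for one group has entries $a_ib_ke^{s_it_k}$, with $a,b>0$ and $s_i,t_k\in[0,1]$. Expanding the exponential shows that its nuclear norm is at most $e|a||b|$. The block dominates $ab\T$ entrywise, so $|a||b|\le1$. Thus $\sum\sigma_j\le e(1+\Delta)$, and the singular values not exceeding $1/2$ also contribute at most $C(1+\Delta)$.
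\end{proof}

The tilted variance enters through the following observation. \cite{CP} use the convexity of scaling potentials in a similar way in entropic transport.

\begin{lemma}\label{lem:S}
The function $S(\xi)=\log\Capa K(\xi)$ is smooth, and $S(\xi)-v|\xi|^2/2$ is concave.
\end{lemma}
\begin{proof}
By (F1), $S(\xi)$ is the minimum over $b\in\mathbb{R}^n$ of $\sum_i\log\sum_ke^{\xi_ix_k-b_k}+\sum_kb_k$. The minimum is nondegenerate modulo constants, which gives smoothness. It is attained at $e^{b_k}=c_k=\sum_ie^{\xi_ix_k}/r_i$, a log-convex function of $x_k$. With this $b$ held fixed, Lemma \ref{lem:v} shows that $t\mapsto\log\sum_ke^{tx_k-b_k}$ has second derivative at most $v$. Hence $S(\xi+u)\le S(\xi)+\langle Ax,u\rangle+v|u|^2/2$ for all $u$.
\end{proof}

\subsection{A Uniform Bound on Exponential Moments}

Lemma \ref{lem:cap} loses too much when $\xi$ has a large range. In that case most rows are confined to short intervals of values. The next proof replaces permanents by capacities on one set of rows at a time, and retains the other rows exactly in the form of a stable polynomial.

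\begin{proposition}\label{prop:main}
Let $v=1$ and $0<\gamma\le1/2$. For every $\xi$ there is $a\in\mathbb{R}^n$ such that, for all $u\in\mathbb{R}^n$,
$$ \log Z(\xi+u)\le\log Z(\xi)+\langle a,u\rangle+\frac{1+C\gamma}2|u|^2+C\gamma^{-1}D^2\log n. $$
\end{proposition}
\begin{proof}
{\em Windows.} Put $\delta=\gamma/(100D)$, $\delta_r=2^{-r}\delta$ and $s_r=4\log n/\delta_r$ for $r\ge0$. Note that $s_0\ge8D$. An interval of generation $r$ is a set $V=[js_r,(j+1)s_r)$ with $j\in\mathbb{Z}$, and $3V$ is its union with its two neighbors. Let $H_V$ be the convex hull of $\{x_i:\xi_i\in3V\}$, and $d_V$ its length (zero if it is empty). In each generation, $\sum_Vd_V\le3D$.

Call $V$ {\em narrow} if $d_V\le\delta_r$. Subintervals of narrow intervals are narrow. An interval containing some $\xi_i$ is not narrow if $r$ is large enough. The {\em narrow windows} are the maximal narrow intervals containing some $\xi_i$. The {\em wide windows} are the intervals of generation zero that are not narrow. Each $\xi_i$ lies in exactly one window, and $V$ also denotes the corresponding set of rows.

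There are at most $3D/\delta$ wide windows. The parent of a narrow window is not narrow, so there are at most $12D/\delta_r$ narrow windows of generation $r$. Consequently
\begin{equation}\label{eq:Theta}
\Theta:=\sum_{V\text{ narrow window}}\delta_{r(V)}^2\le24D\delta\le\gamma/4.
\end{equation}

Let $I_V$ be $H_V$ extended by $\delta_r$ at each end. Let $\Omega$ be the set of permutations with $Y_i\in I_V$ for every window $V$ and every $i\in V$. Then
\begin{equation}\label{eq:Omega}
\mu_{\xi+u}(\Omega)\ge1/2\qquad\text{if }|u|_\infty\le2D.
\end{equation}
Indeed, suppose that $i\in V$ and $Y_i$ lies above $I_V$. Let $j$ be the last row with $\xi_j\in3V$. Row $i\le j$ uses a column beyond $j$, so some row $i'>j$ uses a column at most $j$. Exchanging $Y_i$ and $Y_{i'}$ multiplies the weight under $\xi+u$ by at least $e^{\delta_rs_r/2}=n^2$. The case of $Y_i$ below $I_V$ is symmetric. A given pair of rows admits such an exchange with probability at most $n^{-2}$, and \eqref{eq:Omega} follows by a union bound.

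A {\em run} is a maximal union of adjacent wide windows. For a run $U$ containing at least one row, let $[\alpha,\beta]$ be the convex hull of $\{x_i:i\in U\}$, and put $I_U=[\alpha-2\delta,\beta+2\delta]$. The two intervals of generation zero that flank $U$ are narrow. Hence $I_V\subseteq I_U$ for every window $V\subseteq U$ that contains a row.

Define $B_{ik}=e^{\xi_ix_k}$ if $x_k$ lies in the interval of the run or narrow window containing row $i$, and $B_{ik}=0$ otherwise. The diagonal of $B$ is positive, so $0<\per B\le Z(\xi)$. For a row $i$ in a narrow window $V$, $I_V$ lies within $2\delta$ of $x_i$. It follows that columns with $x_k$ in the {\em core} $(\alpha+2\delta,\beta-2\delta)$ of a run have non-zero entries only in rows of that run.

\medskip
{\em Comparison with independent rows.} Let $W$ be a narrow window, or else the set of all rows in wide windows. Let $r$ be its generation and $N=|W|$. The polynomial
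$$ F(z)=\sum_{|S|=N}\per B[W^c,S^c]\prod_{k\in S}z_k=\prod_{i\notin W}\Big(\sum_kB_{ik}\partial_k\Big)z_1\cdots z_n $$
is stable. So is $G(t)=F(\sum_{i\in W}t_iB_i)$, where $B_i$ is the $i$th row of $B$. The coefficient of $\prod t_i$ in $G$ is $\per B$. By (F2) there is $t>0$ such that $z=\sum_{i\in W}t_iB_i$ satisfies
$$ F(z)\Big/\prod t_i\le2e^NZ(\xi). $$
Put $y=\nabla\log F(z)$. Then $\langle y,z\rangle=N$ by homogeneity, and $\langle y,B_i\rangle=\partial_i\log G(t)>0$. For $i\in W$ define a distribution on the columns by $q_i(k)=B_{ik}y_k/\langle y,B_i\rangle$. Let $a_i$ be the mean of $x_k$ under $q_i$. As $W$ varies this defines the vector $a$.

Let $u$ be supported on $W$ with $|u|_\infty\le s_r$. Put $B'_{ik}=B_{ik}e^{u_ix_k}$, $t_i'=1/\langle y,B_i'\rangle$ and $z'=\sum_{i\in W}t_i'B_i'$. Since $\langle y,z'\rangle=N$, log-concavity gives $F(z')\le F(z)$. The $N$ numbers $t_i\langle y,B_i\rangle$ have sum $N$, so their product is at most one. Therefore
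\begin{equation}\label{eq:Fz}
F(z')\Big/\prod t_i'\le2e^NZ(\xi)\prod_{i\in W}\Ex_{q_i}e^{u_ix_k}.
\end{equation}

Now classify the permutations in $\Omega$ by the set $S_V$ of columns used by each window $V\subseteq W$. The block $B'[V,S_V]$ has the form treated in Lemma \ref{lem:cap}, with $\Delta\le3s_r|I_V|$. By that lemma, the definition of capacity and Stirling's formula,
$$ \per B'[V,S_V]\le n^Ce^{Cs_r|I_V|}\,e^{-|S_V|}\prod_{k\in S_V}\Big(\sum_{i\in V}t_i'B_{ik}'\Big)\Big/\prod_{i\in V}t_i'. $$
Multiply over $V$ and sum over the partitions $(S_V)$ of a fixed set $S$. The products over columns sum to at most $\prod_{k\in S}z_k'$. Next multiply by $\per B[W^c,S^c]$ and sum over $S$. With \eqref{eq:Fz} this gives
\begin{equation}\label{eq:window}
\Ex_{\mu_\xi}\big[1_\Omega\,e^{\langle u,Y\rangle}\big]\le e^{L_W}\prod_{i\in W}\Ex_{q_i}e^{u_ix_k},\qquad L_W=C\sum_{V\subseteq W}(\log n+s_r|I_V|).
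\end{equation}
For a narrow window $|I_V|\le3\delta_r$, so $L_W\le C\log n$. For wide windows $|I_V|\le3d_V$, so $L_W\le C(D/\delta)\log n$.

\medskip
{\em Narrow windows.} Here $q_i$ is supported in an interval of length $3\delta_r$, and Hoeffding's lemma applies. If a coordinate has $|u_i|>s_r$, then on $\Omega$ one has directly $u_i(Y_i-a_i)\le3\delta_ru_i^2/s_r\le2\delta_r^2u_i^2$. Thus for {\em all} $u$ supported on a narrow window,
\begin{equation}\label{eq:narrow}
\Ex_{\mu_\xi}\big[1_\Omega\,e^{\langle u,Y-a\rangle}\big]\le n^Ce^{2\delta_r^2|u|^2}.
\end{equation}

\medskip
{\em Wide windows.} Since $F$ is multi-affine, $0\le y_kz_k\le1$. If $x_k$ lies in a core, then $z_k$ divides every monomial of $F$ and $y_kz_k=1$. Let $i$ belong to the run $U$, and put $z^U_k=\sum_{j\in U}t_je^{\xi_jx_k}$. This is a log-convex function of $x_k$. On $I_U$ it is at most $z_k$, with equality in the core. Every exponential tilt of $q_i$ is therefore proportional to $f(x_k)\chi_k$, where $f$ is log-concave and
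$$ \chi_k=y_kz^U_k1_{I_U}(x_k)\in[0,1],\qquad\chi_k=1\text{ in the core}. $$

If $\beta-\alpha\le4\delta$, the tilt has standard deviation at most $4\delta$. Otherwise $I_U$ consists of the core and two end intervals of length $4\delta$. Move the mass within each end interval as far toward the core as the constraint $\chi\le1$ allows. As a function of the distinct values, $\chi$ then has the form $(0,\ldots,0,\vartheta,1,\ldots,1,\vartheta',0,\ldots,0)$, which is log-concave. By Lemma \ref{lem:v} the new distribution has variance at most one. No mass has moved more than $4\delta$. So in both cases every tilt of $q_i$ has standard deviation at most $1+4\delta$. For $u$ supported on the wide rows with $|u|_\infty\le s_0$, \eqref{eq:window} becomes
\begin{equation}\label{eq:wide}
\Ex_{\mu_\xi}\big[1_\Omega\,e^{\langle u,Y-a\rangle}\big]\le\exp\left(C(D/\delta)\log n+(1+4\delta)^2|u|^2/2\right).
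\end{equation}

\medskip
{\em Conclusion.} Let $|u|_\infty\le2D$. By \eqref{eq:Omega}, $Z(\xi+u)/Z(\xi)\le2\Ex_{\mu_\xi}[1_\Omega e^{\langle u,Y\rangle}]$. Apply H\"older's inequality with exponent $1/(1-\gamma)\le2$ for the wide rows and $\Theta/(\gamma\delta_r^2)$ for each narrow window. The reciprocals of the exponents sum to at most one, so the logarithmic terms in \eqref{eq:narrow} and \eqref{eq:wide} are averaged and not added. The coefficient of $u_i^2$ is $(1+4\delta)^2/(2-2\gamma)$ for a wide row. For a narrow row it is $2\Theta/\gamma\le1/2$, by \eqref{eq:Theta}. This proves the claim for such $u$.

In general, a coordinate with $|u_i|>2D$ satisfies $u_i(Y_i-a_i)\le D|u_i|\le u_i^2/2$ for every permutation. Such coordinates can be removed first.
\end{proof}

\section{Generalized Permutation Tests Below the Threshold}

\subsection{Relaxation Time for Gaussian Null Models}

With $J$ and $h$ as in \eqref{eq:J}, define
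$$ \bar\xi=h+J\,\Ex_\mu Y,\qquad\Gamma=D\osc\bar\xi. $$
The quantities $wv$, $D^2/v$ and $\Gamma$ do not depend on the unit of measurement, so the proofs take $v=1$. Following \cite{BB}, give $(\pi,\zeta)\in\mathfrak{S}_n\times\mathbb{R}^n$ a density proportional to
$$ \exp\left(-|\zeta|^2/2+\langle\xi,\pi x\rangle\right),\qquad\xi=h+J^{1/2}\zeta. $$
Then $\pi$ has law $\mu$, and given $\zeta$ it has law $\mu_\xi$. The law $\kappa$ of $\zeta$ has density proportional to $e^{-|\zeta|^2/2}Z(\xi)$, and $\Ex_\kappa\xi=\bar\xi$.

\begin{lemma}\label{lem:two}
Let $v=1$ and $w\le1$. If $\kappa$ satisfies a Poincar\'e inequality with constant $C_\kappa$, then $\tau\le n^C(1+nC_\kappa)$.
\end{lemma}
\begin{proof}
The function $\zeta\mapsto\Ex_{\mu_\xi}f$ has gradient $J^{1/2}\Cov_{\mu_\xi}(f,Y)$. Its squared norm is at most $n\Var_{\mu_\xi}f$, because $|Y-\bar x\one|^2\le n$. Hence $\Var_\mu f\le(1+nC_\kappa)\Ex_\kappa\Var_{\mu_\xi}f$. Now apply Lemma \ref{lem:paths}, and note that $\Ex_\kappa\mathcal{E}_{\mu_\xi}(f)\le\mathcal{E}_\mu(f)$ by concavity of the minimum.
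\end{proof}

\begin{theorem}\label{thm:mix}
Let $0<\varepsilon<1$. For every data vector and every Gaussian null model with $wv\le1-\varepsilon$, the transposition chain satisfies both
$$ \text{a)}\quad\tau\le n^{CD^2/(\varepsilon v)}\qquad\text{and}\qquad\text{b)}\quad\tau\le n^{C/\varepsilon^2}e^{C\Gamma}. $$
In particular $\tau\le n^{C\varepsilon^{-1}\log n}$.
\end{theorem}
\begin{proof}
For a), apply Proposition \ref{prop:main} with $\gamma$ a small multiple of $\varepsilon$, so that its variance constant $v'=1+C\gamma$ satisfies $wv'\le1-\varepsilon/2$. Put
$$ \tilde S(\xi')=\inf_\xi\left\{\log Z(\xi)+\langle a(\xi),\xi'-\xi\rangle+v'|\xi'-\xi|^2/2\right\}. $$
Then $\tilde S\le\log Z\le\tilde S+L$ with $L=C\varepsilon^{-1}D^2\log n$. Also $\tilde S-v'|\cdot|^2/2$ is an infimum of affine functions, and so is concave. By (F3), the density proportional to $e^{-|\zeta|^2/2+\tilde S(\xi)}$ has Poincar\'e constant at most $2/\varepsilon$. Hence $C_\kappa\le2e^L/\varepsilon$, and Lemma \ref{lem:two} gives a). The last assertion follows from Lemma \ref{lem:v}.

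For b), put $L=\Gamma+\varepsilon^{-2}\log n$, so that $D\le C\varepsilon\sqrt L$. Let $\nu$ have density proportional to $e^{-|\zeta|^2/2+S(\xi)}$. By Lemma \ref{lem:S}, (F3) applies to $\nu$ with constant $\varepsilon$. Moreover $d\kappa/d\nu\propto e^{R(\xi)}$. Let $r=|\xi-\Ex_\nu\xi|_\infty$. Each $\xi_i$ is a $1$-Lipschitz function of $\zeta$, so
\begin{equation}\label{eq:tail}
\Ex_\nu e^{\varepsilon r^2/4}\le2n.
\end{equation}

Let $b=\Ex_\kappa r$. Then $\osc\xi\le\osc\bar\xi+2b+2r$. Since $R\ge0$, the relative entropy of $\kappa$ with respect to $\nu$ is at most $\Ex_\kappa R$. The entropy inequality, \eqref{eq:tail} and Lemma \ref{lem:cap} give
$$ \varepsilon b^2/4\le\Ex_\kappa R+\log2n\le C(L+Db). $$
Thus $b\le C\sqrt{L/\varepsilon}$ and $Db\le CL$. It follows that $D\osc\xi\le C(L+Dr)$.

Because $\log Z$ is convex, Lemma \ref{lem:S} gives $R(\xi+u)\ge R(\xi)+\langle\nabla R(\xi),u\rangle-|u|^2/2$. Taking $u=\nabla R(\xi)$ and using Lemma \ref{lem:cap} yields $|\nabla R|^2\le C(1+D\osc\xi+D|\nabla R|)$. Consequently
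\begin{equation}\label{eq:R}
0\le R\le C(L+Dr),\qquad|\nabla R|^2\le C(L+Dr).
\end{equation}
The second bound also holds for the gradient in $\zeta$, since $w\le1$.

Let $f$ be smooth and bounded with bounded gradient, and put $g=fe^{R/2}$. By the entropy inequality, \eqref{eq:tail} and the logarithmic Sobolev inequality,
$$ \frac\varepsilon4\int g^2r^2d\nu\le\frac4\varepsilon\int|\nabla f|^2e^Rd\nu+\frac1\varepsilon\int g^2|\nabla R|^2d\nu+\log(2n)\int g^2d\nu. $$
Insert \eqref{eq:R}, and use $CDr\le\varepsilon^2r^2/8+C'L$ for a suitable absolute $C'$. This gives
\begin{equation}\label{eq:lyap}
\int f^2\left(\varepsilon^2r^2/8-CL\right)d\kappa\le4\int|\nabla f|^2d\kappa.
\end{equation}
The factor in parentheses is at least one outside a convex set $\mathcal{K}=\{r\le C\sqrt L/\varepsilon\}$. On $\mathcal{K}$, \eqref{eq:R} gives $0\le R\le CL$. By (F3), after subtracting a constant from $f$,
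$$ \int_{\mathcal{K}}f^2d\kappa\le\varepsilon^{-1}e^{CL}\int|\nabla f|^2d\kappa. $$
Adding $1+CL$ times this inequality to \eqref{eq:lyap} shows that $C_\kappa\le e^{CL}$. Lemma \ref{lem:two} completes the proof.
\end{proof}

\begin{corollary}\label{cor:poly}
Let $wv\le1-\varepsilon$. Then $\tau$ is bounded by a power of $n$ depending only on $\varepsilon$ and $B$ in each of the following cases:
\begin{itemize}
\item[a)] $D^2\le Bv$, with $m$ and $Q$ otherwise arbitrary;
\item[b)] $\rho_x$ is symmetric about $\bar x$ and $m=\bar x\one$, with $Q$ otherwise arbitrary;
\item[c)] $v\|Q\|_\infty\le B$ and $|m-\bar x\one|_\infty\le B\sqrt{v\log n}$, with $x$ otherwise arbitrary.
\end{itemize}
\end{corollary}
\begin{proof}
Case a) is immediate. In case b), $h=0$ and $\Ex_\mu Y=\bar x\one$ by symmetry, so $\Gamma=0$. In case c), use $\bar\xi=\lambda P\,\Ex_\mu Y-PQ(\Ex_\mu Y-m)$ and $\lambda\le\|Q\|_\infty$. With Lemma \ref{lem:v} these give $\Gamma\le CB(1+B)\log n$.
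\end{proof}

\subsection{Exactness and Power}

The construction of \cite{BC} turns the chain into a test. Run it for $t$ steps from the observed data. From the state reached, make $s$ independent runs of $t$ further steps. Order the observed data and the $s$ end states by $g_1/g_0$, breaking ties at random. Reject if the observed data are among the largest $\alpha(s+1)$, where this number is taken to be a positive integer. The last step of the next proof is the classical calculation for Monte Carlo tests \citep{Dwass,Jockel}.

\begin{corollary}\label{cor:test}
Let $wv\le1-\varepsilon$ and $0<\eta<1$. Let $t$ be a symmetric function of the data with
$$ t\ge\tau\left(n\log n+n+2|h|\sqrt{nv}+\log(s/\eta)\right). $$
Given the order statistics, the test has size exactly $\alpha$. Its conditional power against $g_1$ is at least that of the most powerful generalized permutation test minus $(\alpha s)^{-1/2}+\eta$.
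\end{corollary}
\begin{proof}
Under $\mu$, reversibility makes the $s+1$ arrangements exchangeable, which gives the size. By \eqref{eq:J}, $\log(1/\mu_{\min})\le n\log n+n+2|h|\sqrt{nv}$. So whatever the observed arrangement, the end states are jointly within total variation $\eta$ of independent draws from $\mu$.

Let $\phi(a)$ be the conditional power of the most powerful test of level $a$. It is increasing and concave with $\phi(0)=0$, so $\phi(a)\ge\phi(\alpha)-(\alpha-a)_+/\alpha$. With independent draws the power is $\Ex\phi(U)$, where $U$ has a beta distribution with mean $\alpha$ and variance at most $\alpha/s$. The bound follows.
\end{proof}

In the cases of Corollary \ref{cor:poly} the number of steps is therefore polynomial, provided $|h|\sqrt v$ is polynomially bounded. This is automatic in cases b) and c).

\section{Generalized Permutation Tests Above the Threshold}\label{sec:hard}

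Fix rational vectors $x^{(n)}\in\mathbb{R}^n$, computable in time polynomial in $n$. Assume that their empirical distributions $\rho_n$ converge weakly to $\rho$, and that their second moments converge to the finite second moment of $\rho$. For a set $\mathcal{A}$ of individuals and an observed rearrangement $x$ of $x^{(n)}$, let
$$ T(x)=\sum_{i\in\mathcal{A}}x_i,\qquad p=\mu\{\pi:T(\pi x)\ge T(x)\}. $$
As in \cite{GKK}, the reduction couples bistable mean-field blocks by weak negative interactions. The added ingredient is a large reservoir of individuals. It absorbs the constraint on the empirical distribution, and makes the blocks behave as if their values were drawn from a chosen truncation of $\rho$.

\begin{theorem}\label{thm:hard}
Let $\beta>0$ and $\beta v(\rho)>1$, where $v(\rho)=\infty$ is allowed. There are constants $B,c>0$ for which the following problem is NP-hard. The input is a rearrangement $x$ of some $x^{(n)}$, a set $\mathcal{A}$, and a Gaussian null model with
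$$ w(Q)\le\beta,\qquad\|Q\|_\infty\le B,\qquad|m|_\infty\le B. $$
The task is to distinguish $p\le e^{-cn}$ from $p\ge1-e^{-cn}$. Moreover $T$ may be taken to order the likelihood ratios for a positive shift of the mean on $\mathcal{A}$.
\end{theorem}
\begin{proof}
Let $\alpha(G)$ denote the independence number of a graph. There is $\delta_0>0$ such that, given a cubic graph $G$ on $d$ vertices and $0\le k\le d$, it is NP-hard to distinguish $\alpha(G)\le k-\delta_0d$ from $\alpha(G)\ge k+\delta_0d$ \citep{CC}. By taking disjoint copies, $d$ may be assumed large. Constants $\eta,\omega,\gamma,M$ are chosen below in that order. The constants $C$, and those implied by $O(\cdot)$, depend on none of them.

\medskip
{\em A bistable block.} Choose $I=[a_-,a_+]$, $t$ and $\beta_0<\beta$ with $\beta_0\Var(\rho_{I,t})>1$. Enlarging $I$ slightly, assume that its endpoints are not atoms. Let $\psi$ be the cumulant function of $\rho_{I,0}$ and $\psi^*$ its Legendre transform. The function $\psi^*(y)-\beta_0y^2/2$ is lower semicontinuous and is infinite outside $I$. It is not convex, since its second derivative at $\psi'(t)$ is $1/\psi''(t)-\beta_0<0$. Hence some line supports it at two or more points:
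$$ g(y):=\psi^*(y)-\beta_0y^2/2-h_0y-c_0\ge0, $$
where the least and greatest zeros of $g$ satisfy $b_0<b_1$. The derivative of $\psi^*$ is infinite at the ends of its domain, so $b_j=\psi'(\theta_j)$ for finite $\theta_0,\theta_1$. Put $s(y)=(y-b_0)/(b_1-b_0)$. By compactness, for each $\eta>0$ there is $K_\eta$ with
\begin{equation}\label{eq:round}
\dist(s(y),[0,1])\le\eta+K_\eta g(y),\qquad y\in I.
\end{equation}

For $y\in\mathbb{R}^d$ and $\ell\in\{0,1,2\}$, write $s_u=s(y_u)$ and define
$$ H_\ell(y)=\sum_u\left(\beta_0y_u^2/2+h_0y_u+c_0\right)+\omega\Big(\ell\sum_us_u-2\sum_{\{u,u'\}\in E(G)}s_us_{u'}\Big). $$
The last bracket is multi-affine, and its maximum over $s\in[0,1]^d$ is $\ell\alpha(G)$. Its partial derivatives are bounded for $y\in I^d$. Clip each $s_u$ to $[0,1]$ and use \eqref{eq:round}. For $\omega$ small in terms of $\eta$ this gives
\begin{equation}\label{eq:var}
\max_{y\in I^d}\Big\{H_\ell(y)-\sum_u\psi^*(y_u)\Big\}\le\omega\ell\alpha(G)+C\eta\omega d.
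\end{equation}
Take $\omega$ so small that the Hessian of $H_\ell$ is also positive definite, with absolute row sums less than $\beta$.

\medskip
{\em The null model.} Let $n=d^2$, and put $I_-=(-\infty,a_-)$, $I_0=I$ and $I_+=(a_+,\infty)$. Divide the individuals into groups $G_-,G_0,G_+$, whose sizes $n_j$ are the numbers of data values in $I_j$. Within $G_0$ choose $d$ disjoint blocks of size $N=\lfloor\gamma n_0/d\rfloor$. Let $\mathcal{A}$ be their union, and $y(Y)$ the vector of block means of $Y$. Let $\mathcal{Z}_\ell$ be the average, over uniform permutations, of the exponential of
\begin{equation}\label{eq:ham}
NH_\ell(y(Y))+M\sum_{i\in G_+}(Y_i-a_+)+M\sum_{i\in G_-}(a_--Y_i)-M\sum_{i=1}^n\dist(Y_i,I).
\end{equation}

The last sum is invariant under permutation. For $\ell=1$ the weights are therefore those of a Gaussian null with $Q=2\beta I_n-J_0$, where $J_0$ is the Hessian of $NH_1(y(Y))$ in $Y$. The matrix $J_0$ is positive semidefinite with $\|J_0\|_\infty<\beta$. Thus $w(Q)<\beta$, $\|Q\|_\infty\le3\beta$ and $\|Q^{-1}\|_\infty\le1/\beta$. The linear coefficients in \eqref{eq:ham} are bounded, so the null mean is bounded. Since $G$ is regular, $\one_{\mathcal{A}}$ is an eigenvector of $Q$. This proves the statement about likelihood ratios.

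It will be shown that for small $\gamma$, large $M$ and large $d$,
\begin{equation}\label{eq:free}
\log\mathcal{Z}_\ell=\sum_jn_j\log(n_j/n)+N\omega\ell\alpha(G)+O(\eta\omega Nd),\qquad\ell=0,1,2.
\end{equation}

\medskip
{\em Lower bound.} With probability at least $\prod(n_j/n)^{n_j}$, each group $G_j$ receives the values in $I_j$. The terms in $M$ then cancel. Let $q$ be the uniform distribution on the $n_0$ data points in $I$, and let $q_i$, $i\in G_0$, be distributions with average $q$. By (F1) and the weighted inequality of arithmetic and geometric means, a uniform assignment of these points satisfies
$$ \log\Ex e^{\langle\xi,Y\rangle}\ge\sum_{i\in G_0}\left(\xi_i\,\mathrm{mean}(q_i)-\KL(q_i\|q)\right)\qquad\text{for all }\xi\in\mathbb{R}^{G_0}. $$
In the blocks of a maximum independent set, let $q_i$ be the tilt of $q$ by $\theta_1$. In the other blocks, use the tilt by $\theta_0$. These tilts have bounded densities with respect to $q$. The other members of $G_0$ can therefore share what remains with density $1+O(\gamma)$, at a total entropy cost of $O(\gamma^2n_0)=O(\gamma Nd)$.

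Bound the convex function $H_\ell$ below by its tangent plane at the means of the tilts. These means tend to $b_0$ and $b_1$, and the relative entropies tend to $\psi^*(b_0)$ and $\psi^*(b_1)$. Since $g(b_0)=g(b_1)=0$, the lower bound in \eqref{eq:free} follows when $\gamma\le\eta\omega$.

\medskip
{\em Upper bound.} The terms in $M$ in \eqref{eq:ham} total at most $-M\sum_j\sum_{i\in G_j}\dist(Y_i,I_j)$. Let $\hat Y_i$ be the point of $I$ nearest to $Y_i$. The second moments of $\rho_n$ are bounded and the squares are uniformly integrable. So for any $\eta'>0$ there is $M'$ with
\begin{align*}
N\left|H_\ell(y(Y))-H_\ell(y(\hat Y))\right|&\le C\sqrt n\Big(\sum_{i\in\mathcal{A}}\dist(Y_i,I)^2\Big)^{1/2}\\
&\le\eta'n+M'\sum_{i\in\mathcal{A}}\dist(Y_i,I).
\end{align*}
Cover $I^d$ by a grid of mesh $N^{-1/2}$, which has $e^{o(n)}$ points. At the cost of $O(d)$ in the exponent, replace $H_\ell$ by its tangent plane at the grid point $y'$ nearest to $y(\hat Y)$, and then sum over $y'$. The coordinates of $\theta=\nabla H_\ell(y')$ are bounded. For each $y'$ it remains to bound $\Ex\prod_if_i(Y_i)$, where
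$$ f_i(z)=e^{\theta_u\hat z-(M-M')\dist(z,I)}\ \text{ in block }u,\qquad f_i(z)=e^{-M\dist(z,I_j)}\ \text{ in }G_j\setminus\mathcal{A}. $$

There are at most $d+3$ classes of individuals, and
\begin{equation}\label{eq:types}
\Ex\prod_if_i(Y_i)\le(n+1)^{d+3}\prod_i\int f_i\,d\rho_n.
\end{equation}
To see this, scale each integral to one. Assign the data points to classes independently, with probabilities proportional to the class sizes. The correct sizes occur with probability at least $(n+1)^{-d-3}$. The unconditional expectation is $\prod_k\big(n^{-1}\sum_if_i(x_k)\big)$, which is at most one by the inequality of arithmetic and geometric means.

Let $n\to\infty$ and then $M\to\infty$. The integrals in \eqref{eq:types} tend to $\rho(I)e^{\psi(\theta_u)}$, uniformly in bounded $\theta_u$, and to $\rho(I_j)$, respectively. A group with $\rho(I_j)=0$ has $o(n)$ members and integrals at most one. For large $M$ and $d$, therefore,
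$$ \log\mathcal{Z}_\ell\le\sum_jn_j\log\frac{n_j}n+N\max_{y'}\Big\{H_\ell(y')-\langle\theta,y'\rangle+\sum_u\psi(\theta_u)\Big\}+2\eta'n. $$
Put $y_u''=\psi'(\theta_u)\in I$. By convexity of $H_\ell$, the expression in braces is at most $H_\ell(y'')-\sum\psi^*(y_u'')$. Now \eqref{eq:var}, with $\eta'$ small enough, completes the proof of \eqref{eq:free}.

\medskip
{\em The $p$-value.} The statistic $\Sigma=\sum_us(y_u(Y))$ is an increasing affine function of $T$, and $\Ex_\mu e^{\pm N\omega\Sigma}=\mathcal{Z}_{1\pm1}/\mathcal{Z}_1$. By \eqref{eq:free} and Markov's inequality, $|\Sigma-\alpha(G)|\le C\eta d$ except with probability $e^{-cn}$. Choose $\eta$ with $C\eta<\delta_0/2$.

For small $\gamma$, at least $Nd$ data values in $I$ lie below $b_0$, and at least $Nd$ lie above $b_1$. Give $\mathcal{A}$ the former, and exchange them one at a time for the latter. Then $\Sigma$ passes from below $0$ to above $d$ in steps of size $O(1/N)$. This produces an observed arrangement with $|\Sigma-k|<\delta_0d/2$. For it, $p\le e^{-cn}$ if $\alpha(G)\le k-\delta_0d$, and $p\ge1-e^{-cn}$ if $\alpha(G)\ge k+\delta_0d$.

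Finally, a sufficiently small change in the constants, or in the proportions of the groups, changes the log weights by an arbitrarily small multiple of $n$, uniformly in $\pi$. All of them may therefore be replaced by fixed rationals, and the reduction runs in polynomial time.
\end{proof}

Unless $\mathrm{NP}=\mathrm{RP}$, it follows that on this class no randomized polynomial-time algorithm estimates $p$ to within $1/3$, or samples from $\mu$ to within total variation $1/4$.

\section{Application to Linear Mixed Models}

The two theorems meet whenever $v(\rho_n)\to v(\rho)$. This holds for three standard kinds of phenotype.

\begin{proposition}\label{prop:ex}
In each of the following cases $v(\rho_n)\to v(\rho)$:
\begin{itemize}
\item[a)] the data take finitely many fixed values with positive limiting frequencies, and in particular for values $\{0,1\}$, where $v(\rho)=1/4$;
\item[b)] the data are the scaled ranks $k/n$, where $v(\rho)=1/12$;
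\item[c)] the data are the normal scores $\Phi^{-1}(k/(n+1))$, where $v(\rho)=1$.
\end{itemize}
\end{proposition}
\begin{proof}
Fixing $I$ and $t$ shows that $\liminf v(\rho_n)\ge v(\rho)$. In a), the ratio of $\rho_n$ to $\rho$ tends to one uniformly, and two values can always be tilted to equal probabilities.

In b), the variance of a tilted uniform distribution is greatest at $t=0$. This follows by differentiating $\log(\sinh u/u)=\sum_j\log(1+u^2/\pi^2j^2)$ twice. A tilt of consecutive scaled ranks becomes a tilted uniform distribution, on an interval of length at most one, on adding an independent tilted uniform variable on $[0,1/n]$. Hence $v(\rho_n)\le1/12$.

In c), $v(\rho)=1$ by (F3). By symmetry take $t\ge0$, and let $p_k\propto e^{tx_k}$ for $a\le k\le b$, with $a<b$. Let $f$ be the density of $\rho_{[x_a,x_b],t}$ and $c$ its mean. Each interval $[x_k,x_{k+1}]$ has normal probability $1/(n+1)$, and $e^{tz}$ is increasing. Therefore
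$$ p_k\le\int_{x_k}^{x_{k+1}}f\quad(k<b),\qquad p_b\le\frac{f(x_b)}{(n+1)\Phi'(x_b)}. $$
The largest gap between scores and $\max_k1/((n+1)\Phi'(x_k))$ are both $O((\log n)^{-1/2})$. A log-concave density with variance at most one satisfies $f(z)(z-c)^2\le C$. Hence $\sum p_k(x_k-c)^2\le1+o(1)$, uniformly in $a$, $b$ and $t$.
\end{proof}

Normal scores may be rounded to precision $n^{-3}$ to make them rational. This changes the tilts with $|t|\le n^2$ by a factor $1+o(1)$, and the remaining tilts have vanishing variance. Corollaries \ref{cor:poly} and \ref{cor:test} and Theorem \ref{thm:hard} now give a dichotomy.

\begin{corollary}
Take polynomial-time computable data as in Proposition \ref{prop:ex}, and consider the Gaussian nulls with $w(Q)\le\beta$ and $\|Q\|_\infty,|m|_\infty\le B$. Let $\beta_c=1/v(\rho)$, which is $4$ for binary data, $12$ for scaled ranks and $1$ for normal scores.
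\begin{itemize}
\item[a)] If $\beta<\beta_c$, then for every $B$ and every fixed accuracy, polynomially many transpositions give an exact test whose power is within that accuracy of the most powerful generalized permutation test.
\item[b)] If $\beta>\beta_c$, then for some $B$ the $p$-value is NP-hard to approximate within $1/3$.
\end{itemize}
\end{corollary}

Consider the polygenic model with mean zero and covariance $\mathsf{h}^2\mathsf{K}+(1-\mathsf{h}^2)I$, where $\mathsf{h}^2<1$ is the heritability and the kinship matrix $\mathsf{K}$ has eigenvalues in $[k_-,k_+]$. For normal scores and large $n$, case b) of Corollary \ref{cor:poly} applies whenever
$$ \frac1{1-\mathsf{h}^2+\mathsf{h}^2k_-}-\frac1{1-\mathsf{h}^2+\mathsf{h}^2k_+}<1. $$
The matrix $\mathsf{K}$ may be dense. If its spectrum lies in $[1/2,3/2]$, as it does for pairs of siblings, the condition holds for $\mathsf{h}^2<2\sqrt2-2\approx0.83$.

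Heavy tails have the opposite effect. The Laplace distribution can be tilted to a uniform distribution on an arbitrarily long interval, so its tilted variance is infinite. For such data Theorem \ref{thm:hard} applies at every positive spectral width.

The threshold concerns the worst case over null models, and a particular model above it may still be easy. The exponents in Theorem \ref{thm:mix} have not been optimized and are not practical run lengths. Two cases are left open: the critical case $wv=1$, and whether the general bound $n^{O(\log n)}$ can be made polynomial outside the cases of Corollary \ref{cor:poly}.

\end{document}
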